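# Locally Private Statistical Queries under Adaptive Manipulation: The Value of Each Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far interaction protects locally private estimation against corrupted users. The task is to answer $d$ statistical queries from $n$ users under $\varepsilon$-local differential privacy, with $\varepsilon\le1$. An attacker reads the server's instructions and then chooses up to $\gamma n$ users to control. We prove that the optimal $\ell_\infty$ error with $R$ rounds is, up to universal constants,

$$
\min\left\{1,\ \frac1\varepsilon\left(\sqrt{\frac{d\log(2d)}{n}}+\gamma\,d^{1/(2R)}\right)\right\}.
$$

Interaction therefore improves resistance to manipulation by a polynomial factor, which settles a question left open by Cheu, Smith and Ullman. Their dimension-free manipulation error, proved for attackers who choose users without seeing the instructions, takes $\Theta(\log d)$ rounds once this restriction is lifted. Our protocol runs in polynomial time, and each user sends at most one message. The matching attack applies to all fully interactive protocols. The same trade-off holds for agnostic learning of finite classes.

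## 1 INTRODUCTION

Local differential privacy (LDP) allows a server to learn about a population without being trusted with any individual record. Since each message carries little information, the server must amplify what it receives. This also amplifies forged messages, so a small group of users can distort the result far more than they could by lying about their data.

We study this problem for statistical queries, which underlie marginal estimation and empirical risk minimisation. We seek protocols that (i) tolerate attackers who choose their targets after reading the public instructions, (ii) keep the optimal sampling error, (iii) need neither cryptography nor secret channels, and (iv) make the best use of a given number of rounds.

**Manipulation attacks.** Cheu et al. (2021) began the systematic study of manipulation in LDP. For $d$ statistical queries and a corrupted fraction $\gamma$, they gave a one-round protocol with manipulation error $O(\gamma/\varepsilon)$ and a matching lower bound. Their upper bound is restricted to *public-string-oblivious* attackers, who choose the corrupted users independently of the public randomness (Table 1 and Theorem 5.2 of the arXiv version). Against their stronger *public-string-adaptive* attackers, averaging the randomiser of Duchi et al. (2018) gives $O(\gamma\sqrt d/\varepsilon)$, leaving a gap of $\sqrt d$. Cheu et al. treat non-interactive protocols only, and leave open whether interaction gives more resistance. We close the gap and answer this question for every number of rounds.

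Other work considers cryptographic defences (Ambainis et al., 2004), contamination before privatisation (Li et al., 2023), and discrete distributions with corrupted messages (Acharya et al., 2021; Chhor and Sentenac, 2023). Li et al. (2026) survey attacks and defences.

**Interaction in local privacy.** Interaction is known to reduce the sample complexity of certain tasks with honest users (Kasiviswanathan et al., 2011; Joseph et al., 2019; Gopi et al., 2020). For standard mean estimation problems it does not improve the rate (Duchi and Rogers, 2019; Acharya et al., 2023). Our problem is of the second kind: one round is optimal when all users are honest, so the whole benefit of interaction lies in robustness.

**Committees and sensitivity.** Our protocol combines several existing ideas. In the lightest-bin protocol of Feige (1999), a self-selected committee with few members contains few dishonest ones. Secret self-selection protects committees from adaptive corruption (Chen and Micali, 2019), and samplers (Zuckerman, 1997) limit the damage done by bad committees (King et al., 2006). Acharya et al. (2021) and Schrab and Kim (2025) obtain optimal robust tests by bounding the effect of corrupted entries by their number times the sensitivity of the statistic. We apply that bound within each committee, where a head count certifies the number of forged messages.

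**Outline and summary.** Section 2 defines the model and constructs the protocol (Theorem 1). Section 3 gives an attack on every $R$-round protocol (Theorem 2) and deduces the minimax rate (Theorem 3). Section 4 treats agnostic learning. Section 5 shows that rounds do not help if the attacker may read a message before deciding to corrupt its sender. Section 6 concludes. The proofs are in the supplementary material.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants, which in particular do not depend on $R$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_I^2=\sum_{j\in I}v(j)^2$. Logarithms are natural unless indicated, and $\operatorname{sign}(0)=0$. Throughout, $\varepsilon\in(0,1]$, $m$ is the corruption budget, and $\gamma=m/n$.

## 2 CONSTRUCTION OF PROTOCOLS ROBUST TO ADAPTIVE MANIPULATION

### 2.1 Local privacy framework under manipulation

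**Protocols.** User $i\in[n]$ holds a datum $x_i$. In round $r\in[R]$, the server broadcasts a random instruction $Z_r$, whose law depends on the transcript so far. The users then independently send messages

$$
Y_{i,r}\sim W_{i,r}(\,\cdot\mid x_i,\ \text{transcript up to } Z_r).
$$

Silence counts as a message, and a user may speak in every round. After round $R$, the server computes its output from the transcript. To keep the notation light, instructions and messages take countably many values. The case $R=1$ is the non-interactive public-coin model.

**Privacy.** For a given transcript, define

$$
L_{i,r}(x)=\prod_{t\le r}W_{i,t}(Y_{i,t}\mid x,\ \text{transcript up to } Z_t),\qquad L_{i,0}=1.
$$

The protocol is $\varepsilon$-LDP if $L_{i,r}(x)\le e^\varepsilon L_{i,r}(x')$ for all $i,r,x,x'$ and all transcripts. This is the fully interactive definition, which does not require the privacy budget to be divided among rounds.

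**Adaptive attackers.** The attacker knows the protocol, the data and the transcript. In each round, after seeing $Z_r$, it may corrupt more users, up to $m$ in total. The honest users then draw their messages. The attacker sees these and chooses the messages of all corrupted users.

For $R=1$, this is the public-string-adaptive attacker of Cheu et al. (2021), with the additional ability to see the honest messages before writing its own. The attack in Theorem 2 uses neither this ability nor the users' data.

**Statistical queries.** Replacing each datum by its vector of query values, we take $x_i\in[-1,1]^d$. We write $\bar x=n^{-1}\sum_i x_i$, and $\mu(P)$ for the mean of a distribution $P$.

### 2.2 Head-count procedure

**Local randomiser.** We use a version of the hypercube randomiser of Duchi et al. (2018). Given $v\in[-1,1]^\ell$, round it randomly to $V\in\{\pm1\}^\ell$ with $\mathbb EV=v$. Output $Y\in\{\pm1\}^\ell$ with

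$$
\mathbb P(Y=y\mid V)=2^{-\ell}\left(1+\tfrac\varepsilon3\operatorname{sign}\langle y,V\rangle\right).
$$

This is $\varepsilon$-private because $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. Let $\kappa_\ell$ be the expected absolute value of a sum of $\ell$ independent uniform signs. The second and fourth moments of this sum give $\kappa_\ell\ge\sqrt{\ell/3}$. By symmetry,

$$
\mathbb E[B_\ell Y]=v,\qquad B_\ell:=\frac{3\ell}{\varepsilon\kappa_\ell}\le\frac{6\sqrt\ell}{\varepsilon}.\tag{1}
$$

**Design.** The server arranges the unanswered queries into overlapping *cells* of about $b$ queries each. Every user privately decides whether to speak and which cell to answer.

The attacker cannot know in advance who will choose a given cell. It can therefore concentrate on a cell only by adding messages, which the server sees in the head count. By (1), a cell with a normal head count has manipulation error $O(\gamma\sqrt b/\varepsilon)$. If few cells are crowded, all but an $O(1/b)$ fraction of the queries lie mostly in uncrowded cells and can be answered. Taking $b\asymp d^{1/R}$ answers all queries in $R$ rounds.

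The attacker could instead spend heavily in some rounds and crowd every cell. We therefore also offer smaller cells, which have lower sensitivity and tolerate more crowding. This makes the constant in the final bound independent of $R$.

> **Algorithm 1: Head-count procedure**
>
> **Inputs:** $n,m,d,R,\varepsilon$ and a failure probability $\beta\in(0,1)$.
>
> Set $D=\lceil16\log(2d/\beta)\rceil$. Let $b=16^S$ be the smallest power of $16$ with $b\ge2^{12}d^{1/R}$. Start with active queries $A_1=[d]$ and user pool $U_1=[n]$.
>
> For $r=1,\dots,R$, while $A_r$ and $U_r$ are nonempty:
>
> 1. Set $a_r=|A_r|$, $N_r=|U_r|$ and $w_r=1/R+\sqrt{a_r/d}$. For each *scale* $s\in\{0,\dots,S\}$, set
> $$\ell_s=\min\{a_r,\,b/16^s\},\qquad g_s=\lceil a_r/\ell_s\rceil,\qquad \pi_s=2^{-s}w_r/64,$$
> $$\lambda_s=\frac{N_r\pi_s}{Dg_s},\qquad \tau_s=2^{12}4^s\gamma+\frac{160}{\sqrt{\lambda_s}}.$$
> 2. For each scale, broadcast $D$ independent uniformly random injections $A_r\to[g_s]\times[\ell_s]$. Each of the $g_s$ rows of each injection is a *cell* with $\ell_s$ slots. Thus scale $s$ has $Dg_s$ cells, and each active query lies in $D$ of them.
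> 3. Each user in $U_r$ chooses at most one cell, taking each cell of scale $s$ with probability $\pi_s/(Dg_s)$, and otherwise stays silent. A user who chooses a cell sends its name and the randomiser's output on the query values in that cell, with zeros in empty slots.
> 4. A cell of scale $s$ is *crowded* if it receives more than $(1+\tau_s)\lambda_s$ messages. A scale is *usable* if at most $1/16$ of its cells are crowded.
> 5. If a usable scale exists, let $s$ be the smallest one. Retire each $j\in A_r$ that lies in fewer than $D/2$ crowded cells of this scale. Its estimate $\hat\mu_j$ is the average, over its uncrowded cells $c$ of scale $s$, of
> $$\frac{B_{\ell_s}}{\lambda_s}\sum_{\text{messages }y\text{ in }c}y_{\text{slot of }j}.$$
> 6. Obtain $A_{r+1}$ by removing the retired queries, and $U_{r+1}$ by removing the users who spoke.
>
> **Output:** $\hat\mu$, with $\hat\mu_j=0$ for any query never retired.

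Malformed messages and messages from outside the pool are treated as silence. Step 3 is well defined because $\sum_s\pi_s\le w_r/32\le1/16$.

**Theorem 1 (Privacy and accuracy).** *Suppose that $1\le m\le n/8$, $n\ge256dD$ and $R\le\lceil\log_2(2d)\rceil$.*

*(i) Algorithm 1 is $\varepsilon$-LDP and runs in polynomial time. Each honest user speaks at most once and sends $O(d^{1/R}+\log(dD))$ bits.*

*(ii) For all $x_1,\dots,x_n\in[-1,1]^d$ and every adaptive attacker, with probability at least $1-\beta$,*

$$
\|\hat\mu-\bar x\|_\infty\lesssim\frac1\varepsilon\left(\sqrt{\frac{d\log(2d/\beta)}{n}}+\gamma\,d^{1/(2R)}\right).
$$

The hypotheses exclude only cases in which the bound is trivial or follows from a neighbouring choice of parameters (Appendix B.2).

## 3 STATISTICAL QUERIES UNDER ADAPTIVE MANIPULATION

**Hard distributions.** Let $P_0$ be a distribution on a finite set. Let $f_1,\dots,f_d$ be $\{\pm1\}$-valued functions that have mean zero and are orthonormal under $P_0$. For $j\in[d]$ and $\sigma\in\{\pm1\}$, define

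$$
P_{j,\sigma}(x)=\bigl(1+\sigma\alpha f_j(x)\bigr)P_0(x),\qquad \alpha=\min\left\{\frac1{16},\ \frac{\gamma\,d^{1/(2R)}}{60\varepsilon}\right\}.\tag{2}
$$

**Decoy attack.** We place the queries at the leaves of a tree of depth $R$ and degree about $d^{1/R}$. In round $r$, the attacker makes the messages consistent with both signs at every leaf below the depth-$r$ ancestor of the biased query. The server thus learns at most one level of the tree per round. When it issues its instructions, it does not know which child the attacker will defend next. Only about a $d^{-1/R}$ fraction of the information that it requests concerns that child.

**Theorem 2 (Attack on every $R$-round protocol).** *Let $m\ge1$, and fix an $R$-round $\varepsilon$-LDP protocol. There are a random index $J\in[d]$ and adaptive attackers $\mathcal A_{j,\sigma}$ with the following property. Draw a uniform sign $\sigma$ independently of $J$, draw the data i.i.d. from $P_{J,\sigma}$, and run the protocol against $\mathcal A_{J,\sigma}$. Then no randomised function of $J$ and the transcript equals $\sigma$ with probability greater than $3/5$.*

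Let $\mathcal E_R$ be the infimum of all $\rho$ for which some $R$-round $\varepsilon$-LDP protocol satisfies

$$
\mathbb P\bigl(\|\hat\mu-\mu(P)\|_\infty\ge\rho\bigr)\le1/3
$$

for i.i.d. data from every $P$ on $[-1,1]^d$ and against every adaptive attacker.

**Theorem 3 (Minimax rate).** *For all $n,d,R\ge1$, $0\le m\le n$ and $\varepsilon\in(0,1]$,*

$$
\mathcal E_R\asymp\min\left\{1,\ \frac1\varepsilon\left(\sqrt{\frac{d\log(2d)}{n}}+\gamma\,d^{1/(2R)}\right)\right\}.
$$

**Low corruption regime.** Manipulation does not affect the rate when $m\lesssim d^{1/2-1/(2R)}\sqrt{n\log(2d)}$. A second round raises this threshold by a factor of $d^{1/4}$, and logarithmically many rounds raise it by a factor of order $\sqrt d$.

**High corruption regime.** Above this threshold, and until the error reaches a constant, one, two and three rounds give errors of order $\gamma d^{1/2}/\varepsilon$, $\gamma d^{1/4}/\varepsilon$ and $\gamma d^{1/6}/\varepsilon$. A manipulation error of $O(\gamma/\varepsilon)$ for all $\gamma$ is attainable if and only if $R=\Omega(\log d)$. In particular, the restriction to oblivious attackers in the one-round result of Cheu et al. (2021) is necessary.

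**Breakdown regime.** Suppose that $n$ exceeds a large multiple of $d\log(2d)/\varepsilon^2$. The largest corrupted fraction compatible with a small constant error is then of order $\varepsilon d^{-1/(2R)}$.

## 4 AGNOSTIC LEARNING UNDER ADAPTIVE MANIPULATION

Suppose now that the users hold i.i.d. examples $(u,y)$ with labels $y\in\{\pm1\}$. Let $\mathcal H=\{\pm h_1,\dots,\pm h_d\}$ be a class of binary classifiers. The server may output any classifier $\hat h$, and its excess risk is

$$
\mathbb P(\hat h(u)\ne y)-\min_{h\in\mathcal H}\mathbb P(h(u)\ne y).
$$

**Corollary 4 (Rounds and excess risk).**

*(i) For every such class, some $R$-round $\varepsilon$-LDP protocol has excess risk $O(\mathcal E_R)$ with probability at least $2/3$, for every distribution and adaptive attacker.*

*(ii) Suppose that $h_1,\dots,h_d$ are orthogonal under some finitely supported feature distribution. For every $R$-round $\varepsilon$-LDP protocol, some distribution and adaptive attacker force excess risk $\Omega(\min\{1,\gamma d^{1/(2R)}/\varepsilon\})$ with probability at least $2/5$.*

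Part (ii) covers Boolean literals and any family of parities. The two bounds match whenever the manipulation term dominates.

## 5 RELATED WORK: ATTACKERS THAT READ MESSAGES FIRST

Acharya et al. (2021) study non-interactive protocols against a stronger attacker, who sees the intended messages and then chooses which ones to replace. Aliakbarpour et al. (2025) use the same model for quantum measurements, and prove a lower bound for estimating many observables by perturbing a random one. The distinction between the two orders of moves also appears in coin flipping (Goldwasser et al., 2015).

Call an attacker *message-aware* if, in every round, it may corrupt users after seeing their intended messages and replace those messages. Let $\mathcal E_R^{\mathrm{aware}}$ be the corresponding minimax error. A round-by-round version of the coupling attack of Acharya et al. (2021) shows that the order of moves in Section 2.1 is essential.

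**Proposition 5 (Message-aware attackers).** *For all parameters as in Theorem 3, $\mathcal E_R^{\mathrm{aware}}\asymp\mathcal E_1$.*

The three threat models compare as follows.

| Corrupted users are chosen | Manipulation error | Reference |
|---|---|---|
| before the instructions | $\gamma/\varepsilon$, with one round | Cheu et al. (2021) |
| after the instructions, before the messages | $\gamma d^{1/(2R)}/\varepsilon$ | Theorem 3 |
| after the messages | $\gamma\sqrt d/\varepsilon$, for every $R$ | Proposition 5 |

## 6 CONCLUSION

We have determined the minimax error of locally private statistical queries under adaptive manipulation, uniformly in the number of rounds. Private self-selection forces a concentrated attack to reveal its location, so that the next round can focus there. The decoy attack shows that no protocol can narrow down this location at a faster rate.

**Limitations and future work.** Our results concern pure LDP with $\varepsilon\le1$, and we have not optimised the constants. The protocol needs an upper bound $m$ on the number of corrupted users. The lower bound assumes that instructions are public, and does not apply when the server can send them secretly. It would be useful to adapt to an unknown $m$, to treat large $\varepsilon$, and to find the corresponding trade-off for each fixed family of queries.

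---

# Supplementary Materials

Appendix A analyses the protocol. Appendix B proves the lower bounds and their consequences. Appendix C treats message-aware attackers.

## A PROOFS FOR THE HEAD-COUNT PROCEDURE

### A.1 Two auxiliary lemmas

The first lemma is the usual probabilistic construction of a sampler, adapted to cells of bounded size.

**Lemma 6.** *Fix a round and a scale, and write $g=g_s$. With probability at least $1-e^{-D}$ over the injections, the following holds. For every set $F$ of at most $Dg/16$ cells, fewer than $4g$ queries lie in at least $D/2$ cells of $F$.*

*Proof.* Fix such an $F$ and a set $V$ of $4g$ active queries. If there are fewer than $4g$ active queries, the claim is trivial. Let $F_t$ be the cells of $F$ from injection $t$, and let $M$ count the incidences between $V$ and $F$.

An injection samples slots without replacement. Hence any $k$ specified queries all land in $F_t$ with probability at most $(|F_t|/g)^k$. Expanding the product $\prod_{j\in V}(1+3\cdot\mathbf 1\{j\text{ lands in }F_t\})$ and using independence over $t$ gives

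$$
\mathbb E\,4^M\le\prod_{t=1}^D\left(1+\frac{3|F_t|}{g}\right)^{4g}\le e^{12|F|}\le e^{3gD/4}.
$$

If every query in $V$ lies in at least $D/2$ cells of $F$, then $M\ge2gD$. This has probability at most $4^{-2gD}e^{3gD/4}\le e^{-2gD}$.

There are at most $2^{gD}$ choices of $F$ and at most $d^{4g}\le e^{gD/4}$ choices of $V$. The total failure probability is at most $e^{-gD}$. ∎

**Lemma 7.** *Suppose that independent users each choose at most one of $K$ cells and contribute a random value in $[-1,1]$ to it. Suppose that the expected number of users in each cell is at most $\lambda$, where $\lambda\ge1$. With probability at least $1-e^{-K}$, the cell totals $G_c$ satisfy*

$$
\sum_c|G_c-\mathbb EG_c|\le5K\sqrt\lambda.
$$

*Proof.* Fix signs $\zeta_c$. The variable $\sum_c\zeta_c(G_c-\mathbb EG_c)$ is a sum over users of independent centred terms. Each is bounded by $2$ in absolute value, and their total variance is at most $K\lambda$.

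By Bernstein's inequality, the sum exceeds $2K\sqrt\lambda+8K/3$ with probability at most $e^{-2K}$. This threshold is at most $5K\sqrt\lambda$. Take a union bound over the $2^K$ sign vectors. ∎

### A.2 Proof of Theorem 1

(i) The likelihood $L_{i,r}(x)$ is a product of factors that do not depend on $x$ and at most one probability from the randomiser. This gives $\varepsilon$-LDP. The claims on time and communication follow from the algorithm and from $b\le2^{16}d^{1/R}$.

(ii) We use the elementary bounds $S\ge3$, $S+1\le5d$ and $R\le2\sqrt d$.

Let $m_r$ be the number of corrupted users in $U_r$ who speak in round $r$. Speakers leave the pool, so $\sum_rm_r\le m$. Since $w_r\ge1/R$, the numbers

$$
u_r:=\frac{m_r}{w_rm}\qquad\text{satisfy}\qquad\sum_ru_r\le R.\tag{3}
$$

**Step 1: a good event.** Call a scale $s$ *well sampled* in round $r$ if $N_r\ge n/2$ and $\pi_s\ge a_r/(64d)$. This property is determined before the round starts. Since $g_s\ell_s\le2a_r$, a well-sampled scale satisfies

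$$
\frac{\lambda_s}{\ell_s}=\frac{N_r\pi_s}{Dg_s\ell_s}\ge\frac{n}{256dD}\ge1.\tag{4}
$$

For a cell $c$, let $H_c$ be the number of honest messages in it. Let $G_{c,j}$ be the sum of their entries in the slot of query $j$. Expectations within a round are conditional on the past, the broadcast and the current corrupted set. Under this conditioning, the honest users act independently.

Consider the following events in each round.

* **(G1)** The conclusion of Lemma 6 holds at every scale.
* **(G2)** At every well-sampled scale, the sum over all its cells satisfies $\sum_c|H_c-\mathbb EH_c|\le5Dg_s\sqrt{\lambda_s}$. Moreover, for every $j\in A_r$,
$$\sum_{c\ni j}|H_c-\mathbb EH_c|\le5D\sqrt{\lambda_s},\qquad\sum_{c\ni j}|G_{c,j}-\mathbb EG_{c,j}|\le5D\sqrt{\lambda_s}.$$
* **(G3)** The number of honest speakers exceeds its expectation by at most $\sqrt{nD}$. For every $j\in[d]$, the sum of $x_{ij}-\bar x_j$ over honest speakers is within $\sqrt{2nD}$ of its expectation.

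Apply Lemma 6 to (G1), Lemma 7 to (G2), and Hoeffding's inequality to (G3). The probability that any event fails in any round is at most

$$
R\bigl[(S+1)(2+2d)+1+2d\bigr]e^{-D}\le46d^3e^{-D}\le\beta.
$$

From now on, assume that all these events hold.

**Step 2: progress in one round.** We first show that

$$
\text{a well-sampled scale $s$ with $2^s\ge u_r$ is usable.}\tag{5}
$$

Let $F$ be its set of crowded cells. Since $\mathbb EH_c\le\lambda_s$, summing the excess counts over $F$ and using (G2) gives

$$
|F|\tau_s\lambda_s\le m_r+5Dg_s\sqrt{\lambda_s}.
$$

By the choice of parameters, $\tau_sN_r\pi_s\ge32\cdot2^sw_rm$ and $\tau_s\sqrt{\lambda_s}\ge160$. Therefore

$$
\frac{|F|}{Dg_s}\le\frac{m_r}{\tau_sN_r\pi_s}+\frac5{\tau_s\sqrt{\lambda_s}}\le\frac{u_r}{32\cdot2^s}+\frac1{32}\le\frac1{16},
$$

which proves (5).

Next we show that

$$
\text{if scale $s$ is usable, then }a_{r+1}\le\frac{8\cdot16^s}{b}\,a_r.\tag{6}
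$$

The bound increases with $s$, so it suffices to consider the smallest usable scale. If $a_r\le b/16^s$, then $g_s=1$. At most $D/16$ cells are crowded, so every query is retired. Otherwise $\ell_s=b/16^s$, and (G1) gives $a_{r+1}<4g_s\le8a_r/\ell_s$. This proves (6).

**Step 3: the pool remains large.** We prove by induction that $N_r\ge n/2$. This is clear for $r=1$. Suppose that it holds in rounds $1,\dots,r$. Scale $0$ is then well sampled in all these rounds, because $w_t\ge\sqrt{a_t/d}\ge a_t/d$.

Divide these rounds into two types.

* If $u_t>1$, then $w_t<m_t/m$. These rounds contribute at most $1$ to $\sum_tw_t$.
* If $u_t\le1$, then (5) and (6) give $a_{t+1}\le8a_t/b\le a_t/4$. Since $a_t$ never increases, the terms $\sqrt{a_t/d}$ over these rounds sum to at most $2$. The terms $1/R$ sum to at most $1$.

Hence

$$
\sum_{t\le r}w_t\le4.\tag{7}
$$

An honest pool member speaks in round $t$ with probability at most $w_t/32$. By (G3), the total number of speakers through round $r$ is at most

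$$
\frac n8+R\sqrt{nD}+m\le\frac{3n}8,
$$

where we used $R\le2\sqrt d$ and $n\ge256dD$. This completes the induction.

**Step 4: every query is retired.** In the first round, $w_1>1$ and so $u_1<1$. Scale $0$ is therefore selected, and (6) gives $a_2/d\le8/b\le4^{-S}$. For every $r\ge2$ and $s\le S$, it follows that

$$
2^{-s}w_r\ge2^{-S}\sqrt{a_r/d}\ge a_r/d.
$$

Thus all scales are well sampled from the second round onwards. In particular, the selected scale is always well sampled.

Let $s^*$ be the smallest nonnegative integer with $2^{s^*}\ge u_r$. Then $16^{s^*}\le16(1+u_r)^4$. If $s^*\le S$, we apply (5) and (6). If $s^*>S$, we use $a_{r+1}\le a_r$ and $16^{s^*}>b$. In both cases,

$$
a_{r+1}\le\frac{128(1+u_r)^4}{b}\,a_r.
$$

By Step 3, the algorithm stops early only if no active query remains. If it runs for all $R$ rounds, then (3) and the inequality of arithmetic and geometric means give $\prod_r(1+u_r)\le2^R$. Consequently,

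$$
a_{R+1}\le d\left(\frac{2^{11}}b\right)^R\le2^{-R}<1.
$$

**Step 5: the pool remains representative.** Fix $j$, and let $T_r=\sum_{i\in U_r}(x_{ij}-\bar x_j)$, so that $T_1=0$. Write $\pi=\sum_s\pi_s\le w_r/32$ for the speaking probability in round $r$.

The expected sum of $x_{ij}-\bar x_j$ over honest speakers differs from $\pi T_r$ by at most $2\pi m$. The corresponding sum over corrupted speakers is at most $2m_r$ in absolute value. By (G3),

$$
|T_{r+1}|\le(1-\pi)|T_r|+2\pi m+2m_r+\sqrt{2nD}.
$$

Summing over rounds and using (7) gives

$$
|T_r|\le3m+3\sqrt{ndD}.\tag{8}
$$

**Step 6: retired queries are accurate.** Suppose that $j$ is retired in round $r$ at scale $s$. We omit the scale subscript and write $B=B_\ell$. For every cell $c\ni j$ of this scale, (1) gives

$$
\frac B\lambda\,\mathbb EG_{c,j}=\frac1{N_r}\sum_{i\in U_r\text{ honest}}x_{ij}.
$$

By (8) and $N_r\ge n/2$, this differs from $\bar x_j$ by at most

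$$
\frac{|T_r|+m}{N_r}\le8\gamma+6\sqrt{dD/n}.
$$

We also have $\mathbb EH_c\ge(1-2\gamma)\lambda$. An uncrowded cell therefore contains at most

$$
(1+\tau)\lambda-H_c\le(\tau+2\gamma)\lambda+|H_c-\mathbb EH_c|
$$

forged messages. Each contributes at most $B/\lambda$ in absolute value to the cell's estimate.

The estimate $\hat\mu_j$ averages at least $D/2$ uncrowded cells. Using the two sums over $c\ni j$ in (G2), we obtain

$$
|\hat\mu_j-\bar x_j|\le8\gamma+6\sqrt{\frac{dD}n}+B\left(\tau+2\gamma+\frac{20}{\sqrt\lambda}\right).
$$

Finally, $B\le6\sqrt\ell/\varepsilon$ and $4^s\sqrt\ell\le\sqrt b\le2^8d^{1/(2R)}$. Also, (4) gives $\sqrt{\ell/\lambda}\le16\sqrt{dD/n}$. Substituting the definition of $\tau$ proves the theorem. ∎

**Remark (Public schedules).** For i.i.d. data, one may instead take the pools $U_r$ to be disjoint groups of $n'=\lfloor n/R\rfloor$ users, fixed in advance. Run the algorithm with $n'$ in place of $n$. Step 3 is then unnecessary, Hoeffding's inequality for each group replaces Step 5, and the other steps are unchanged. The bound holds for $\mu(P)$ with $n$ replaced by $n'$ and $\gamma$ by $m/n'$. For every fixed $R$, the optimal rate is therefore also attained by a sequentially interactive protocol.

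## B PROOFS OF MINIMAX OPTIMALITY

### B.1 Proof of Theorem 2

We first construct an attack with no budget constraint, and then bound its expected number of corruptions. The attack makes several message distributions agree by adding mass until they reach a common envelope. For two fixed distributions, this is the standard lower-bound argument under Huber contamination (see Chen et al., 2018). Here the envelope must cover a shrinking family of distributions throughout an interactive protocol.

**Step 1: likelihood vectors.** Write $\mathbb E_0$ for expectation over one datum from $P_0$, with the transcript held fixed. Fix a user and omit its index. Define $\Delta_r\in\mathbb R^d$ by

$$
\Delta_r(j)=\alpha\,\frac{\mathbb E_0[f_jL_r]}{\mathbb E_0L_r}.
$$

Then $\Delta_0=0$. Privacy gives $|L_r/\mathbb E_0L_r-1|\le e^\varepsilon-1\le2\varepsilon$. Since the $f_j$ are centred and orthonormal, Bessel's inequality yields

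$$
\|\Delta_r\|\le\delta:=2\alpha\varepsilon\le\tfrac18.\tag{9}
$$

Given the transcript up to $Z_r$, regard $L_r$ and $\Delta_r$ as functions of the user's next message $y$. Define

$$
p(y)=\frac{\mathbb E_0L_r}{\mathbb E_0L_{r-1}}.
$$

Summing $L_r$ over $y$ gives $L_{r-1}$. Hence $p$ is a probability distribution and $\mathbb E_p\Delta_r=\Delta_{r-1}$. Messages with $p(y)=0$ are never sent, and we ignore them. For $I\subseteq[d]$, put

$$
v_r(I)=\mathbb E_p\|\Delta_r-\Delta_{r-1}\|_I^2,\qquad v_r=v_r([d]).
$$

These quantities are determined by the protocol and the transcript up to $Z_r$.

**Step 2: decoys and the envelope.** Let $k=\lfloor d^{1/R}\rfloor\ge d^{1/R}/2$, and identify $k^R$ of the indices with strings in $[k]^R$. Let $J$ be uniform among these strings. Let $I_r$ be the set of strings that agree with $J$ in their first $r$ letters.

Set $\eta=\delta/\sqrt k$ and define

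$$
\varphi_r(z)=1+\sqrt{\eta^2+\|z\|_{I_r}^2},\qquad\Phi_r=\mathbb E_p\,\varphi_r(\Delta_r),\qquad q(y)=p(y)\,\frac{\varphi_r(\Delta_r)}{\Phi_r}.
$$

The function $\varphi_r$ is $1$-Lipschitz, and $\varphi_r(z)\ge1+|z(J)|$. Since $I_r\subseteq I_{r-1}$, we also have $\varphi_r\le\varphi_{r-1}$. The distribution $q$ depends on $(J,\sigma)$ only through the first $r$ letters of $J$.

**Step 3: the attack.** For each user, the attacker maintains a number $\theta_r>0$, starting from $\theta_0=1$. After seeing $Z_r$, it sets

$$
\theta'=\min\{\theta_{r-1},\,1/\Phi_r\}.
$$

If the user is still honest, the attacker corrupts it with probability $1-\theta'/\theta_{r-1}$, using a fresh coin. A corrupted user draws its message independently, with probability proportional to

$$
q(y)-\theta'p(y)\bigl(1+\sigma\Delta_r(J)\bigr).\tag{10}
$$

This expression is nonnegative, since $\theta'\le1/\Phi_r$ and $1+\sigma\Delta_r(J)\le\varphi_r(\Delta_r)$. After the user's message has been sent, the attacker updates

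$$
\theta_r=\frac{\theta'\Phi_r}{\varphi_r(\Delta_r)}\le\frac1{\varphi_r(\Delta_r)}.\tag{11}
$$

We claim the following invariant. Conditionally on $(J,\sigma)$ and the transcript through round $r$, the users' pairs (corruption status, datum) are independent, and

$$
\mathbb P(\text{the user is honest and holds }x\mid J,\sigma,\text{transcript})=\theta_r\,P_{J,\sigma}(x)\,\frac{L_r(x)}{\mathbb E_0L_r}.\tag{12}
$$

This holds for $r=0$. Suppose that it holds for $r-1$. Conditioning on $Z_r$ changes nothing, since the law of $Z_r$ depends only on the transcript. The probability that the user remains honest, holds $x$ and sends $y$ is then

$$
\theta'P_{J,\sigma}(x)\frac{L_r(x)}{\mathbb E_0L_{r-1}}=\theta'p(y)\,P_{J,\sigma}(x)\frac{L_r(x)}{\mathbb E_0L_r}.\tag{13}
$$

Summing (13) over $x$ gives $\theta'p(y)(1+\sigma\Delta_r(J))$. The total mass of (10) is therefore exactly the probability that the user is corrupted. It follows that the user's message has law $q$.

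Dividing (13) by $q(y)$ gives (12), with $\theta_r$ as in (11). Each user's new status and message depend only on its own state, fresh coins and the variables on which we condition. Independence is thus preserved when we also condition on the new messages. This proves the invariant.

In every round, then, the messages are conditionally independent with their respective laws $q$. By induction, the law of the transcript up to $Z_r$ depends on $(J,\sigma)$ only through the first $r-1$ letters of $J$. We draw two conclusions.

* **(a)** The sign $\sigma$ is independent of the pair formed by $J$ and the full transcript.
* **(b)** Given the first $r-1$ letters of $J$ and the transcript up to $Z_r$, the $r$-th letter of $J$ is uniform on $[k]$.

**Step 4: the cost of one round.** Since $\mathbb E_p\Delta_r=\Delta_{r-1}$, Jensen's inequality gives

$$
\Phi_r\le1+\sqrt{\eta^2+\|\Delta_{r-1}\|_{I_r}^2+v_r(I_r)}\le\varphi_r(\Delta_{r-1})+\frac{v_r(I_r)}{2\eta}.
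$$

For $r\ge2$, (11) gives $1/\theta_{r-1}\ge\varphi_{r-1}(\Delta_{r-1})\ge\varphi_r(\Delta_{r-1})$. As $\Phi_r\ge1$, the conditional probability of a new corruption is at most

$$
1-\frac{\theta'}{\theta_{r-1}}=\left(1-\frac1{\theta_{r-1}\Phi_r}\right)_+\le\bigl(\Phi_r-\varphi_r(\Delta_{r-1})\bigr)_+\le\frac{v_r(I_r)}{2\eta}.
$$

For $r=1$, it is at most $\Phi_1-1\le\eta+v_1(I_1)/(2\eta)$.

The $k$ possible sets $I_r$ in (b) are disjoint, so $\mathbb E\,v_r(I_r)\le\mathbb E\,v_r/k$. Here and below, unsubscripted expectations refer to the attacked execution. We obtain

$$
\mathbb P(\text{the user is ever corrupted})\le\eta+\frac1{2\eta k}\,\mathbb E\sum_{r=1}^Rv_r.\tag{14}
$$

**Step 5: the total cost.** The messages now follow $q$ rather than $p$, so $\Delta_r$ need not be a martingale. We bound its drift directly. Put $\xi=\Delta_r-\Delta_{r-1}$.

By (9), $q(y)/p(y)\ge1/(1+\eta+\delta)\ge3/4$. Hence $\mathbb E_q\|\xi\|^2\ge3v_r/4$. Using $\mathbb E_p\xi=0$ and the Lipschitz property of $\varphi_r$, we also have

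$$
\|\mathbb E_q\xi\|=\frac1{\Phi_r}\Bigl\|\mathbb E_p\bigl[\xi\,\bigl(\varphi_r(\Delta_r)-\varphi_r(\Delta_{r-1})\bigr)\bigr]\Bigr\|\le v_r.
$$

Therefore

$$
\mathbb E_q\|\Delta_r\|^2-\|\Delta_{r-1}\|^2=\mathbb E_q\|\xi\|^2+2\langle\Delta_{r-1},\mathbb E_q\xi\rangle\ge\left(\tfrac34-2\delta\right)v_r\ge\tfrac12v_r.
$$

Taking expectations and summing over $r$ gives

$$
\mathbb E\sum_{r=1}^Rv_r\le2\,\mathbb E\|\Delta_R\|^2\le2\delta^2.
$$

By (14), each user is corrupted with probability at most $\eta+\delta^2/(\eta k)=2\delta/\sqrt k$. By (2), the expected number of corrupted users is at most

$$
\frac{4\alpha\varepsilon n}{\sqrt k}\le\frac{4\sqrt2}{60}\,m\le\frac m{10}.
$$

**Step 6: enforcing the budget.** Let $\mathcal A_{J,\sigma}$ follow this attack until it would exceed $m$ corruptions. From then on it corrupts nobody else and sends arbitrary messages.

By Markov's inequality, the constrained and unconstrained executions can be coupled to agree with probability at least $9/10$. By (a), any guess of $\sigma$ succeeds with probability at most $1/2$ in the unconstrained execution. It therefore succeeds with probability at most $3/5$ against $\mathcal A_{J,\sigma}$. ∎

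### B.2 Proof of Theorem 3

**Upper bound.** Outputting zero gives $\mathcal E_R\le1$. Take $\beta=1/6$. If $m>n/8$ or $n<256dD$, the claimed rate is of constant order, so this bound suffices.

If $m=0$, run Algorithm 1 with $m=1$. The extra term is absorbed because $d^{1/(2R)}/n\le\sqrt{d/n}$. If $R>R_0:=\lceil\log_2(2d)\rceil$, use only $R_0$ rounds, for which $d^{1/(2R_0)}\le\sqrt2$.

Theorem 1 now applies. By Hoeffding's inequality, $\|\bar x-\mu(P)\|_\infty\le\sqrt{2\log(12d)/n}$ with probability at least $5/6$. Combining the two bounds gives the claim.

**Manipulation lower bound.** For $m\ge1$, apply Theorem 2 with $P_0$ uniform on $\{\pm1\}^d$ and $f_j(x)=x_j$. The mean of $P_{J,\sigma}$ is $\sigma\alpha e_J$. An error smaller than $\alpha$ implies $\operatorname{sign}(\hat\mu_J)=\sigma$.

For some $(j,\sigma)$, the error is therefore at least $\alpha$ with probability at least $2/5$. Hence $\mathcal E_R\ge\alpha$, with $\alpha$ as in (2).

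**Sampling lower bound.** This term is known for non-interactive protocols (Duchi et al., 2018). We include a proof under full interaction, using Bessel's inequality as in Acharya et al. (2023). No users are corrupted.

Let $0<\rho\le1/2$. For $z\in\{\pm1\}^d$, let $Q_z$ be the product distribution on $\{\pm1\}^d$ with mean $\rho z$. Let $\mathbb P_z$ be the resulting law of the transcript. Write $z^j$ for $z$ with its $j$-th entry flipped.

The probability of a transcript is $\prod_i\mathbb E_{Q_z}L_{i,R}$ times a factor that does not depend on $z$. Thus

$$
\frac{d\mathbb P_{z^j}}{d\mathbb P_z}=\prod_{i=1}^n\Lambda_{ij},\qquad\Lambda_{ij}:=\frac{\mathbb E_{Q_{z^j}}L_{i,R}}{\mathbb E_{Q_z}L_{i,R}}\ge e^{-1}.
$$

Each $\Lambda_{ij}$ has mean $1$ under $\mathbb P_z$, because it is the likelihood ratio obtained by changing only the distribution of user $i$.

The functions $dQ_{z^j}/dQ_z-1$, for $j\in[d]$, are centred and orthogonal under $Q_z$. Their squared norms equal $4\rho^2/(1-\rho^2)\le16\rho^2/3$. As in (9), Bessel's inequality gives

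$$
\sum_j(\Lambda_{ij}-1)^2\le22\rho^2\varepsilon^2.
$$

Using $-\log t\le-(t-1)+(t-1)^2/t$, we obtain

$$
\sum_{j=1}^d\mathrm{KL}(\mathbb P_z\,\|\,\mathbb P_{z^j})\le60n\rho^2\varepsilon^2.\tag{15}
$$

Suppose that a protocol has error smaller than $\rho$ with probability at least $2/3$ for every $z$. Then $\hat z=\operatorname{sign}(\hat\mu)$ satisfies $\mathbb P_z(\hat z=z)\ge2/3$.

Put $e_{z,j}=\mathbb P_{z^j}(\hat z=z)\le1/3$. Under a fixed true vector, the events that $\hat z$ equals each of its $d$ neighbours are disjoint. The average of $e_{z,j}$ over $(z,j)$ is therefore at most $1/(3d)$.

Let $\mathrm{kl}$ denote binary relative entropy. By data processing, convexity and monotonicity, the average of $\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^j})$ is at least

$$
\mathrm{kl}\left(\tfrac23,\tfrac1{3d}\right)\ge\tfrac23\log(2d)-\tfrac13\log3\ge\tfrac18\log(2d).
$$

Together with (15), this forces $\rho^2\ge d\log(2d)/(480n\varepsilon^2)$. Hence

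$$
\mathcal E_R\gtrsim\min\left\{1,\sqrt{\frac{d\log(2d)}{n\varepsilon^2}}\right\}.
$$

Taking the larger of the two lower bounds completes the proof. ∎

### B.3 Proof of Corollary 4

(i) Estimate the $d$ means $\mu_j=\mathbb E[yh_j(u)]$, and output the classifier $\zeta h_j$ that maximises $\zeta\hat\mu_j$ over $j$ and $\zeta\in\{\pm1\}$. Its risk is $(1-\zeta\mu_j)/2$, so its excess risk is at most $\|\hat\mu-\mu\|_\infty$.

(ii) We may assume $m\ge1$. Let $P_0$ combine the given feature distribution with an independent uniform label. The functions $f_j(u,y)=yh_j(u)$ are centred and orthonormal under $P_0$.

Under $P_{J,\sigma}$, the best classifier in $\mathcal H$ has risk $(1-\alpha)/2$. The excess risk of $\hat h$ is

$$
\frac\alpha2\left(1-\sigma\,\mathbb E_u[\hat h(u)h_J(u)]\right).
$$

If this is smaller than $\alpha/2$, then $\operatorname{sign}\mathbb E_u[\hat h(u)h_J(u)]=\sigma$. The left side is a randomised function of $J$ and the transcript, so Theorem 2 bounds the probability of this event by $3/5$. Averaging over $(J,\sigma)$ gives a fixed distribution and attacker with the required property. ∎

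## C PROOF FOR MESSAGE-AWARE ATTACKERS

We now prove Proposition 5.

**Upper bound.** Every user applies the randomiser to all $d$ coordinates, and the server outputs $B_d$ times the average message. Malformed messages are replaced by a fixed sign vector.

Replacing $m$ messages changes each coordinate of the output by at most $2B_d\gamma$. By Hoeffding's inequality, the error is at most

$$
B_d\left(2\gamma+\sqrt{2\log(6d)/n}\right)
$$

with probability at least $2/3$. Together with (1), the zero estimator and Theorem 3, this gives $\mathcal E_R^{\mathrm{aware}}\lesssim\mathcal E_1$.

**Lower bound.** The sampling lower bound of Appendix B.2 still applies. For the manipulation term, let $m\ge1$ and use the notation of Step 1 in Appendix B.1. Take $P_0$ uniform on $\{\pm1\}^d$, $f_j(x)=x_j$, $J$ uniform on $[d]$, and

$$
\alpha=\min\left\{\frac1{16},\frac{\gamma\sqrt d}{40\varepsilon}\right\}.
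$$

Put $\Lambda_r=1+\sigma\Delta_r(J)$ and $\theta_r=1/\max_{0\le t\le r}\Lambda_t$. Both are functions of the user's message $y$ in round $r$.

When an honest user intends to send $y$, the attacker lets it through with probability $\theta_r/\theta_{r-1}$ and otherwise corrupts the user. All corrupted users draw fresh messages with probability proportional to $p(y)(1-\theta_r\Lambda_r)\ge0$.

Assume (12) for round $r-1$. The probability that a user remains honest, holds $x$ and sends $y$ is

$$
\theta_r\,p(y)\,P_{J,\sigma}(x)\frac{L_r(x)}{\mathbb E_0L_r}.
$$

Its sum over $x$ is $\theta_rp(y)\Lambda_r$. The user's message therefore has law $p$, and (12) holds for round $r$. Conditional independence across users is preserved as in Appendix B.1.

The transcript thus has the law of an honest execution on $P_0$, and is independent of $(J,\sigma)$. In particular, each coordinate of $\Delta_r$ is a martingale. By (12), Doob's $L^2$ inequality and (9), a user is corrupted with probability

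$$
\mathbb E[1-\theta_R\Lambda_R]\le\mathbb E\Bigl[\max_t\Lambda_t-\Lambda_R\Bigr]\le\mathbb E\max_t|\Delta_t(J)|\le2\sqrt{\mathbb E\,\Delta_R(J)^2}\le\frac{2\delta}{\sqrt d}\le\frac\gamma{10}.
$$

Enforce the budget as in Step 6 of Appendix B.1. Any guess of $\sigma$ then succeeds with probability at most $3/5$, so $\mathcal E_R^{\mathrm{aware}}\ge\alpha$. Combining this with the sampling lower bound gives $\mathcal E_R^{\mathrm{aware}}\gtrsim\mathcal E_1$. ∎
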